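\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathrm{Re}\:}
\newcommand{\Imag}{\mathrm{Im}\:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\qed}{\hfill \rule{2.3mm}{2.3mm}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Drift and pinning of stable stationary bumps\\ in finite noiseless networks of theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a next generation neural field model, which describes an infinite ring of theta neurons with Lorentzian excitabilities, a stationary bump can rest at any position. We determine what such a bump does in a noiseless network of $N$ neurons. We assume that the coupling kernel is analytic, that the bump is linearly stable, and that the initial phases are sampled independently from an Ott/Antonsen state in its basin. We prove that with high probability, up to time $N^{1/2+\alpha}$ for a small $\alpha>0$, the position of the bump obeys a closed scalar equation with vanishing error. Its velocity is of order $N^{-1/2}$ and is an explicit function of the excitabilities. On the time scale $\sqrt N$ the motion converges to the flow of a Gaussian random field. For an even kernel the bump descends a random potential and is pinned, at a distance from its starting point which does not shrink as $N$ grows. We also obtain the equation of motion for networks with a weak velocity input or with two populations.
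\end{abstract}

\maketitle

\section*{Introduction}

A ring of neurons can store an angle as the position of a bump of activity. This is the basis of many models of head direction and of spatial working memory~\cite{zha96,laicho01,renson03}. It relies on translational symmetry, which a finite network of nonidentical neurons does not have. Simulations and formal calculations indicate that the bump then drifts, at a speed of order $N^{-1/2}$ in a network of $N$ neurons, until it is trapped at a preferred position~\cite{zha96,renson03,itshan11,seedeg19}. Pinning by a prescribed heterogeneity has also been studied perturbatively in classical neural fields~\cite{kilerm13,polngu16}. These calculations use firing rate models, or replace each spiking neuron by its mean rate.

Networks of theta neurons~\cite{ermkop86} are a natural place to ask whether this picture follows from the spiking dynamics. Their continuum limit is described, through the Ott/Antonsen ansatz~\cite{ottant08}, by a next generation neural field model~\cite{lai14,monpaz15}. Laing and Omel'chenko have analysed its stationary~\cite{omelai22} and periodic~\cite{laiome23,omelai26} solutions. In~\cite{laiome23} they prescribe the input current, solve a Riccati equation at each point of the ring, and only then impose self-consistency. We take the same point of view, but apply it to the finite network.

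The closest rigorous results that we know of concern noisy systems. Lu\c{c}on and Poquet~\cite{lucpoq17}, building on~\cite{bergia14}, proved that weak disorder taking finitely many values makes the synchronised state of the stochastic Kuramoto model rotate at a constant speed of order $N^{-1/2}$. Agathe-Nerine~\cite{aga23} proved that a bump in a homogeneous ring of Hawkes processes diffuses on the time scale $N$. In both cases the dynamics are supplied with fresh randomness at all times. Without noise, the classical mean field estimate has an error which grows exponentially~\cite{lan05,diefer18}, so it reaches only times of order $\log N$. Finite-size fluctuations in noiseless networks have been calculated formally in~\cite{klikir22,omegot25}.

In this paper we prove the drift law for a noiseless spiking network. The setting is the ring of~\cite{laiome23} with an analytic kernel, a linearly stable stationary bump, and independent initial phases. The heterogeneity need not be weak. There are three difficulties. A periodically firing neuron does not forget its phase. The input to a neuron depends on all of the excitabilities, so the neurons are not independent. Finally, as the bump moves, a positive fraction of the neurons is carried through the firing threshold, where the period diverges and ordinary averaging fails. We deal with the first two by a law of large numbers which holds for all inputs at once, and with the third by an averaging estimate which is valid across the threshold.

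Sec.~\ref{sec:model} introduces the network and the velocity field. The two theorems are stated and proved in Sec.~\ref{sec:drift}. Sec.~\ref{sec:other} treats two variants of the network, and Sec.~\ref{sec:disc} discusses what remains open. The law of large numbers is proved in the Appendix.

\section{Ring network of theta neurons}
\label{sec:model}

Let $x_j=2\pi j/N$. The network is
\begin{equation}
\frac{d\theta_j}{dt}=1-\cos\theta_j+(1+\cos\theta_j)\bigl(\eta_j+\kappa I(x_j,t)\bigr),\qquad
I(x,t)=\frac{2\pi}{N}\sum_{k=1}^N K(x-x_k)P(\theta_k(t)),
\label{eq:net}
\end{equation}
for $j=1,\dots,N$. The pulse is $P(\theta)=a_n(1-\cos\theta)^n$ with $n\in\mathbb{N}$, normalised to have mean one. The kernel $K$ is $2\pi$-periodic and real analytic; the cosine kernel of~\cite{laiome23} is an example. The $\eta_j$ are independent, with density
$$
g(\eta)=\frac{\gamma}{\pi}\frac{1}{(\eta-\eta_0)^2+\gamma^2},\qquad\gamma>0 .
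$$
The initial phases are independent of one another and of the $\eta_j$. The phase $\theta_j(0)$ has the Poisson density $(1-|z_0(x_j)|^2)/(2\pi|e^{i\theta}-z_0(x_j)|^2)$, where $z_0$ is a Lipschitz function on the ring with $|z_0|<1$. There is no other randomness.

The neural field equation for~\eqref{eq:net} is~\cite{lai14,laiome23}
\begin{equation}
\frac{\partial z}{\partial t}=\mathcal{R}\bigl(z,\eta_0+i\gamma+\kappa\mathcal{K}H(z)\bigr),\qquad
\mathcal{R}(z,\lambda)=\frac{i}{2}\left[\lambda(1+z)^2-(1-z)^2\right].
\label{eq:field}
\end{equation}
Here $(\mathcal{K}\varphi)(x)=\int_0^{2\pi}K(x-y)\varphi(y)dy$, and $H(z)=1+2\,\Real D(z)$, with $D$ a polynomial, is the harmonic function satisfying $H(e^{i\theta})=P(\theta)$. We regard~\eqref{eq:field} as a differential equation in the real Banach space of continuous complex functions on the ring, with the supremum norm $\|\cdot\|$.

A stationary solution $a(x)$ with $|a|\le1$ has the form
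$$
a=U(\eta_0+i\gamma+b),\qquad b=\kappa\mathcal{K}H(a),\qquad U(\lambda)=\frac{1-\sqrt\lambda}{1+\sqrt\lambda},
$$
where the root lies in the closed first quadrant. In particular $b$ and $a$ are analytic. The linearisation of~\eqref{eq:field} at $a$ is
\begin{equation}
\mathcal{L}v=\mu v+\beta\,\mathcal{K}\Real(qv),\qquad
\mu=2i\sqrt{\eta_0+i\gamma+b},\quad \beta=\frac{i\kappa}{2}(1+a)^2,\quad q=2D'(a).
\label{eq:lin}
\end{equation}
We call $a$ a {\it stable bump} if it is not constant and the spectrum of $\mathcal{L}$ consists of an algebraically simple eigenvalue $0$, with eigenfunction $a'$, and a compact subset of the open left half-plane.

Let $\ell$ be the bounded real linear functional with $\ell\mathcal{L}=0$ and $\ell(a')=-1$, and put
$$
Z(y)=\ell\bigl(\beta K(\cdot-y)\bigr).
$$
This analytic function measures how far a pulse emitted at $y$ displaces the bump. Applying $\ell\mathcal{L}=0$ to $v/\mu$ gives
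\begin{equation}
\ell(v)=-\int_0^{2\pi}Z\,\Real(qv/\mu)\,dy .
\label{eq:ell}
\end{equation}
Thus $\ell$ has a smooth density and $Z\not\equiv0$.

In terms of the voltage $V=\tan(\theta/2)$, a neuron with total input $J$ obeys $dV/dt=V^2+J$ and emits the pulse $p(V)=a_n(2V^2/(1+V^2))^n$. For constant real $J$ its mean output is
\begin{equation}
\Pb(J)=H(U(J))=\begin{cases}\sqrt J\,A(J)/\pi, & J>0,\\ p(\sqrt{-J}), & J\le0,\end{cases}
\qquad A(J)=\int_{-\infty}^\infty\frac{p(V)\,dV}{V^2+J}.
\label{eq:Pbar}
\end{equation}
Since $A(J)\le A(0)<\infty$ and $|A'(J)|\le A(J)/J$, we have
\begin{equation}
0\le\Pb(J)\le C\min(1,|J|^{1/2}),\qquad |\Pb'(J)|\le C|J|^{-1/2}.
\label{eq:Pbound}
\end{equation}
In particular $\Pb$ is H\"older continuous with exponent $1/2$. The velocity field of the network is
\begin{equation}
F_N(\xi)=\frac{2\pi}{\sqrt N}\sum_{j=1}^N Z(x_j-\xi)\left[\Pb\bigl(\eta_j+b(x_j-\xi)\bigr)-H\bigl(a(x_j-\xi)\bigr)\right].
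\label{eq:FN}
\end{equation}
Each term has mean zero, by the Poisson formula for the upper half-plane.

\begin{remark}
Stable bumps of large amplitude are found numerically in~\cite{omelai22,omelai26}. Stable bumps of small amplitude can be shown to exist as follows. Take $n=2$, $K(x)=\pi^{-1}\cos x$ and $\eta_0=-1/2$, and put $\Theta(\eta_0)=H(U(\eta_0+i\gamma))$. At the uniform state, all Fourier modes except the first have the stable eigenvalues $\mu,\overline\mu$. On each of the modes $\cos x$ and $\sin x$, the operator $\mathcal{L}$ has determinant $|\mu|^2(1-\kappa\Theta')$ and trace $2\,\Real\mu+\Real(\beta q)$, where $\kappa\Theta'=-\Real(\beta q/\mu)$. At $\kappa=1/\Theta'$, as $\gamma\to0$, the trace tends to $-\sqrt2$ and $\Theta'''/\Theta'\to\Pb'''(-1/2)/\Pb'(-1/2)=-8/3$. Solutions with $b=b_1\cos x$ satisfy $1=\kappa(\Theta'+\Theta'''b_1^2/8+O(b_1^4))$, so for small $\gamma$ they bifurcate supercritically. By exchange of stability~\cite{crarab73} they are linearly stable among even functions. Among odd functions the single critical eigenvalue is the translational one.
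\end{remark}

\section{Drifting bumps}
\label{sec:drift}

Throughout this section $a$ is a stable bump, and the solution of~\eqref{eq:field} with initial value $z_0$ is assumed to converge uniformly to $a(\cdot-\xi_0)$. The simplest case is $z_0=a(\cdot-\xi_0)$. We write $\Lambda=\log N$ and discard a transient of length $t_0=\lceil\Lambda^2\rceil$. Positive constants $C$ and $c$ may depend on the model, on $a$ and on $z_0$, and $N$ is always large.

\begin{theorem}
\label{th:main}
There is an absolute constant $\alpha>0$ such that, under the above assumptions, the following holds with probability at least $1-1/N$. There is a continuously differentiable function $\xi(t)$ with $\xi(t_0)=\xi_0+o(1)$ such that, for $t_0\le t\le N^{1/2+\alpha}$,
\begin{equation}
\|\kappa I(\cdot,t)-b(\cdot-\xi(t))\|\le N^{-1/5}
\label{eq:shape}
\end{equation}
and
\begin{equation}
\left|\xi(t)-\xi(t_0)-\frac{1}{\sqrt N}\int_{t_0}^tF_N(\xi(s))\,ds\right|\le N^{-1/100}.
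\label{eq:motion}
\end{equation}
\end{theorem}

Note that $F_N$ depends on the excitabilities but not on the initial phases. On the exceptional event we set $\xi\equiv\xi_0$.

\begin{theorem}
\label{th:limit}
(a) Under the same assumptions, $F_N$ converges in law, in the uniform topology, to a centred stationary Gaussian field $F$ with positive variance and covariance
\begin{equation}
\E F(0)F(h)=2\pi\int_0^{2\pi}Z(x)Z(x-h)\,\mathrm{Cov}\left[\Pb(\eta+b(x)),\Pb(\eta+b(x-h))\right]dx,
\label{eq:cov}
\end{equation}
where $\eta$ has density $g$. Almost surely the problem
\begin{equation}
\frac{d\Xi}{d\tau}=F(\Xi),\qquad \Xi(0)=\xi_0,
\label{eq:limit}
\end{equation}
has a unique solution. The process $\xi(t_0+\tau\sqrt N)$ converges in law to $\Xi(\tau)$, uniformly on bounded intervals of $\tau$.

(b) Suppose also that $K$ is even. Then $\Gamma=\int_0^{2\pi}b'\,\Real(qa'/\mu)dx$ is nonzero, $Z=b'/\Gamma$, and $F_N=-\Pi_N'$ for the periodic potential
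$$
\Pi_N(\xi)=\frac{2\pi}{\Gamma\sqrt N}\sum_{j=1}^N\int_0^{b(x_j-\xi)}\left[\Pb(\eta_j+s)-\E\Pb(\eta+s)\right]ds .
$$
Almost surely $\Xi(\tau)$ converges as $\tau\to\infty$ to a zero $\xi_*\ne\xi_0$ of $F$. The networks and $F$ can be realised on one probability space so that
\begin{equation}
\sup_{t_0\le t\le N^{1/2+\alpha}}\bigl|\xi(t)-\Xi(t/\sqrt N)\bigr|\to0\quad\mbox{in probability}.
\label{eq:pin}
\end{equation}
In particular the bump stays pinned at $\xi_*$ for $\sqrt N\ll t\le N^{1/2+\alpha}$.
\end{theorem}

In Sec.~\ref{sec:riccati} we write the network as a perturbation of~\eqref{eq:field}, and in Sec.~\ref{sec:phase} we project the perturbation onto the translational mode. At times near $\sqrt N$ this bounds the speed only by about $N^{-1/4}$, which is far larger than the drift. The main work is to show that the excess averages out. Sec.~\ref{sec:single} contains the necessary estimates for one neuron, and Secs.~\ref{sec:motion} and~\ref{sec:gauss} complete the proofs.

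\subsection{Riccati equation driven by the network current}
\label{sec:riccati}

Choose $\rho>0$ and $C_0$ so that $K$, $Z$ and every possible $\kappa I(\cdot,t)$ are holomorphic and bounded by $C_0$ in the strip $|\Imag x|<\rho$. We call a measurable function $u(x,t)$ {\it admissible} if, for every $t$, it is holomorphic and bounded by $C_0$ in this strip, $2\pi$-periodic, and real for real $x$. For admissible $u$, let $\theta_j^u(s)$ be the phase of a neuron with excitability $\eta$, initial phase $\vartheta$ and input $u(x_j,s)$.

An {\it observable of duration} $t\in\mathbb{N}$ is a family of functions
\begin{equation}
G_j(\eta,\vartheta)=\int_{[0,t]}f(x_j,s)P(\theta_j^u(s))\,\nu(ds)-\int_0^t\tilde f(x_j,s)\Pb\bigl(\eta+b(x_j-\zeta(s))\bigr)ds .
\label{eq:obs}
\end{equation}
Here $u$, $f$ and $\tilde f$ are admissible, $\nu$ is Lebesgue measure or a unit point mass, and $\zeta$ is a {\it step function}, by which we mean a real function that is constant between consecutive integers. Put
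$$
\langle G\rangle=\frac1N\sum_{j=1}^N\left[G_j(\eta_j,\theta_j(0))-\E G_j\right],\qquad G_j^\sharp(\eta)=\sup_\vartheta|G_j(\eta,\vartheta)|.
$$
The symbol $\E G_j$ denotes the integral of $G_j$ against the law of $(\eta_j,\theta_j(0))$, with $u,f,\tilde f,\nu,\zeta$ held fixed.

\begin{proposition}
\label{pr:lln}
Let $\sigma_t=\Lambda^2\sqrt{t/N}$. There is an event $\Omega_N$ of probability at least $1-1/N$ on which
\begin{equation}
|\langle G\rangle|\le C\Lambda\sigma_t\max_j\left(\|G_j^\sharp\|_{L^2(-M,M)}+M\sigma_t\sup_\eta G_j^\sharp+\sup_{|\eta|>M}G_j^\sharp\right)+\frac1N
\label{eq:lln}
\end{equation}
for all $t\le N$, all observables of duration $t$, and all $M\in\{1,2,4,\dots\}$.
\end{proposition}

The proof is in the Appendix. From now on we work on $\Omega_N$. Since~\eqref{eq:lln} holds for all observables at once, we may choose them after seeing the trajectory. We always take $u=\kappa I$, so that $\theta_j^u$, evaluated at $(\eta_j,\theta_j(0))$, is the true phase $\theta_j$.

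For admissible $f$ depending only on $x$, and a real number $\zeta$, define
$$
S_t(f)=\bigl\langle f(x_j)P(\theta_j^u(t))\bigr\rangle,\qquad Q_\zeta(f)=\bigl\langle f(x_j)\Pb(\eta+b(x_j-\zeta))\bigr\rangle .
$$
Taking $M=1$ in~\eqref{eq:lln}, or using the trivial bound if $\sigma_t>1$, we find for $t\le N$
\begin{equation}
|S_t(f)|\le C\Lambda^3\sqrt{\frac{1+t}{N}},\qquad |Q_\zeta(f)|\le\frac{C\Lambda^3}{\sqrt N},\qquad
|Q_\zeta(f)-Q_{\zeta'}(f)|\le C\Lambda^3\sqrt{\frac{|\zeta-\zeta'|}{N}}+\frac1N .
\label{eq:SQ}
\end{equation}
The last bound uses an observable of duration $2$ and the H\"older continuity of $\Pb$. By definition,
\begin{equation}
2\pi Q_\xi(Z(\cdot-\xi))=N^{-1/2}F_N(\xi).
\label{eq:QF}
\end{equation}

Now let $z(x,t)$ solve the Riccati equation $\partial_tz=\mathcal{R}(z,\eta_0+i\gamma+\kappa I(x,t))$ with $z(\cdot,0)=z_0$. Putting $\Delta=I-\mathcal{K}H(z)$, we have exactly
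\begin{equation}
\frac{\partial z}{\partial t}=\mathcal{R}\bigl(z,\eta_0+i\gamma+\kappa\mathcal{K}H(z)\bigr)+\frac{i\kappa}{2}(1+z)^2\Delta .
\label{eq:pert}
\end{equation}

\begin{proposition}
\label{pr:defect}
Uniformly in $x$ and $t$, we have $\Delta(x,t)=2\pi S_t(K(x-\cdot))+O(1/N)$.
\end{proposition}

{\bf Proof:} Solutions of $dz/dt=\mathcal{R}(z,\lambda(t))$ satisfy $d|z|^2/dt=-|1+z|^2\,\Imag\lambda$ on the unit circle. The closed disc is therefore invariant if $\Imag\lambda\ge0$, as in~\cite{laiome23}. For $\lambda=\eta+u(x_j,t)$ the solution at time $t$ is thus bounded and holomorphic in the initial value, on the disc, and in $\eta$, on the upper half-plane. It is continuous up to the boundaries, and it equals $e^{i\theta_j^u(t)}$ when $\eta$ is real and the initial value is $e^{i\vartheta}$. The Poisson formula in each variable gives $\E P(\theta_j^u(t))=H(z(x_j,t))$. This is the calculation behind the Ott/Antonsen ansatz~\cite{ottant08,marmir09}.

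It remains to replace a Riemann sum by $\mathcal{K}H(z)$, for which it suffices that $z$ is Lipschitz in $x$ uniformly in $t$. Given $x$ and $x'$, take the initial value $z_0(x)+w[z_0(x')-z_0(x)]$ and $\lambda=\eta_0+i\gamma+u(x,t)+w[u(x',t)-u(x,t)]$. For complex $w$ with $|w|<c/|x-x'|$ the initial value lies in the disc and $\Imag\lambda>0$. The solution is then holomorphic in $w$ and bounded by one. The Schwarz lemma gives $|z(x',t)-z(x,t)|\le C|x-x'|$.~\qed

\subsection{Phase reduction}
\label{sec:phase}

Let $T=\lceil2N^{1/2+\alpha}\rceil$, where $0<\alpha\le1/100$ will be fixed at the end. We write $a_\xi=a(\cdot-\xi)$ and $\ell_\xi(v)=\ell(v(\cdot+\xi))$.

\begin{proposition}
\label{pr:phase}
There is a continuously differentiable function $\xi$ on $[t_0,T]$, with $\xi(t_0)=\xi_0+o(1)$, such that $r(t)=\|z(\cdot,t)-a_{\xi(t)}\|$ satisfies
\begin{equation}
r(t)\le\frac1N+C\int_0^te^{-c(t-s)}\|\Delta(\cdot,s)\|ds .
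\label{eq:dist}
\end{equation}
Moreover $|\xi'|\le C(r+\|\Delta\|)$ and
\begin{equation}
\xi'=2\pi S_t(Z(\cdot-\xi))+O\left(r^2+r\|\Delta\|+1/N\right).
\label{eq:xi}
\end{equation}
\end{proposition}

{\bf Proof:} Let $d(t)$ be the distance from $z(\cdot,t)$ to the set of translates of $a$. By stability there is $t_*$ such that $\|e^{t_*\mathcal{L}}v+\ell(v)a'\|\le\|v\|/4$ for all $v$. Also $a-\ell(v)a'=a_{\ell(v)}+O(\|v\|^2)$. Hence the time-$t_*$ map of~\eqref{eq:field} at least halves any sufficiently small distance to the set of translates. Gronwall's inequality for~\eqref{eq:pert} then gives, when $d(t)$ is small,
$$
d(t+t_*)\le\tfrac12d(t)+C\int_t^{t+t_*}\|\Delta\|,\qquad d(t+s)\le Cd(t)+C\int_t^{t+s}\|\Delta\|\quad(0\le s\le t_*).
$$
By Proposition~\ref{pr:defect} and~\eqref{eq:SQ}, $\|\Delta\|\to0$ uniformly on $[0,T]$. So at any fixed time $t_1$ the function $z$ approaches the solution of~\eqref{eq:field} as $N\to\infty$, and $d(t_1)$ is small if $t_1$ is large. Iterating the above bounds gives $d(t)\le Ce^{-c(t-t_1)}d(t_1)+C\int_{t_1}^te^{-c(t-s)}\|\Delta\|ds$ on $[t_1,T]$.

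Define $\xi(t)$ by $\ell_\xi(z-a_\xi)=0$. By~\eqref{eq:ell} the left side is smooth in $\xi$, and its $\xi$-derivative is $-1+O(\|z-a_\xi\|)$. The implicit function theorem gives a continuously differentiable branch with $r\le Cd$, which proves~\eqref{eq:dist} for $t\ge t_0$. Differentiating the constraint and using~\eqref{eq:pert} and $\ell\mathcal{L}=0$, we get
$$
\xi'=\ell_\xi\bigl(\beta(\cdot-\xi)\Delta\bigr)+O(r^2+r\|\Delta\|).
$$
This gives the bound on $|\xi'|$. Since $\ell_\xi(\beta(\cdot-\xi)K(\cdot-x_j))=Z(x_j-\xi)$, Proposition~\ref{pr:defect} gives~\eqref{eq:xi}. Finally, $|\xi(t_0)-\xi(t_1)|\le Cd(t_1)+o(1)$. Letting $N\to\infty$ and then $t_1\to\infty$ shows that the branch which starts near $\xi_0$ has $\xi(t_0)=\xi_0+o(1)$.~\qed

\subsection{Single neuron with slowly varying input}
\label{sec:single}

Fix a time interval with integer endpoints and length at most $T$. In this subsection all time integrals and total variations $\TV$ refer to this interval. Consider one neuron with an arbitrary initial phase and
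\begin{equation}
\frac{dV}{dt}=V^2+J(t)+\delta(t),\qquad J(t)=\eta+B(t).
\label{eq:single}
\end{equation}
Here $B$ is a step function with $|B|\le\|b\|$, $\delta$ is bounded and measurable, and neither depends on $\eta$. We want to integrate $X=P(\theta)-\Pb(J)$. For $0<\varepsilon<1/3$ put $[J]=\max(|J|,\varepsilon)$ and
$$
\mathcal{E}(\eta)=1+\int\left(\frac{|\delta|}{[J]^{1/2}}+\sqrt\varepsilon\,\mathbf{1}_{|J|\le3\varepsilon}\right)dt+\sum_{\text{jumps}}\left|\int_{J_-}^{J_+}\frac{dJ}{[J]}\right|,
$$
where $J_\pm$ are the values of $J$ on the two sides of a jump.

\begin{proposition}
\label{pr:aver}
There is a function $\chi_\varepsilon(\theta,J)$, vanishing for $J\le\varepsilon$ and bounded by $C/(1+|J|)$, such that $E(t)=\int^tX\,ds-\chi_\varepsilon(\theta(t),J(t))$ satisfies
\begin{equation}
\TV(E)+\int|X|\,\mathbf{1}_{J\le2\varepsilon}\,dt\le C\mathcal{E}(\eta).
\label{eq:aver}
\end{equation}
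The constant is independent of $\varepsilon$, $\eta$, $B$, $\delta$ and the initial phase.
\end{proposition}

{\bf Proof:} Let $\omega_+(J)$ equal $0$ for $J\le\varepsilon$ and $1$ for $J\ge2\varepsilon$. Let $\omega_0(J)$ equal $1$ for $|J|\le2\varepsilon$ and $0$ for $|J|\ge3\varepsilon$. Both are linear in between, so their derivatives are bounded by $C/[J]$.

(i) {\it Firing neurons.} For $J>0$ define
$$
\chi(\theta,J)=\int_0^V\frac{p(w)-\Pb(J)}{w^2+J}\,dw .
$$
This is odd in $V$. By~\eqref{eq:Pbar} it vanishes at $V=\pm\infty$, so it is a smooth function on the circle. We have
\begin{equation}
\int_{-\infty}^\infty\frac{|p(w)-\Pb(J)|}{w^2+J}\,dw\le\frac{C}{1+J},\qquad
\frac{|X|}{V^2+J}\le\frac{C}{\sqrt J},\qquad|\partial_J\chi|\le\frac CJ .
\label{eq:chi}
\end{equation}
Indeed, $\Pb(J)$ is the mean of $p$ with weight $1/(w^2+J)$. So the integral is at most twice the same integral with $\Pb(J)$ replaced by any constant, and the constants $0$ and $p(\infty)$ give the first bound. The second follows from $p(V)\le C|V|$ and~\eqref{eq:Pbound}. The third follows from the first and~\eqref{eq:Pbound}.

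Between jumps, $d\chi/dt=X+\delta X/(V^2+J)$. Put $\chi_\varepsilon=\omega_+\chi$. By~\eqref{eq:chi}, the function $\int^t\omega_+X\,ds-\chi_\varepsilon$ has total variation at most $C\mathcal{E}$. It remains to bound the integral in~\eqref{eq:aver}.

(ii) {\it Neurons near threshold.} Regard the input as $\varepsilon$ plus the perturbation $J-\varepsilon+\delta$. For $|J|\le3\varepsilon$, step (i) and~\eqref{eq:Pbound} give
$$
\frac{d}{dt}\chi(\theta,\varepsilon)=P(\theta)+O\bigl(\sqrt\varepsilon+|\delta|/\sqrt\varepsilon\bigr).
$$
Summing the increments of the bounded function $\omega_0(J)\chi(\theta,\varepsilon)$, including its jumps, we get $\int\omega_0P\,dt\le C\mathcal{E}$. Since $P\ge0$ and $\omega_0\Pb(J)\le C\sqrt\varepsilon\,\mathbf{1}_{|J|\le3\varepsilon}$, it follows that $\int\omega_0|X|dt\le C\mathcal{E}$.

(iii) {\it Quiescent neurons.} Let $J=-k^2$ with $k>0$. The equilibria are $\pm\theta_*$, where $\theta_*=2\arctan k$. Because $P$ is even, it equals $\Pb(J)$ at both of them, and
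$$
|X|\le C|\cos\theta-\cos\theta_*|=\frac{2C|V^2-k^2|}{(1+V^2)(1+k^2)} .
$$
Define a Lipschitz function on the circle, with values in $[0,1]$, by
$$
\Psi=\frac{V+k}{2k}\quad\mbox{for}\quad|\theta|\le\theta_*,\qquad
\Psi=\frac{2\pi-\theta_*-\theta}{2\pi-2\theta_*}\quad\mbox{for}\quad\theta_*\le\theta\le2\pi-\theta_* .
$$
On the first arc, $|V|\le k$ and $d\Psi/dt=(V^2-k^2+\delta)/(2k)$. On the second, $|V|\ge k$ and $d\theta/dt=2(V^2-k^2+\delta)/(1+V^2)$, while $c/(1+k)\le2\pi-2\theta_*\le2\pi$. Hence, for almost every $t$,
$$
\frac{d\Psi}{dt}\le-c|X|+\frac{C|\delta|}{k}.
$$
Direct differentiation on each arc also gives $|\partial_J\Psi|\le C/k^2$. Summing the increments of $\omega_+(-J)\Psi$ yields $\int\omega_+(-J)|X|dt\le C\mathcal{E}$. Since $\mathbf{1}_{J\le2\varepsilon}\le\omega_0(J)+\omega_+(-J)$, the proof is complete.~\qed

The error $\mathcal{E}$ can be large for neurons near threshold, but there are few of these. To express this, fix a power of two $M$ with $N^{1/25}\le M<2N^{1/25}$. For a function $G$ of $\eta$ and the initial phase, put
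$$
\|G\|_*=\|G^\sharp\|_{L^2(-M,M)}+N^{-1/5}\sup_\eta G^\sharp+\sup_{|\eta|>M}G^\sharp .
$$
Let $\varepsilon\ge N^{-2/5}$. On $|J|\le2M$, the functions $[J]^{-1/2}$, $\sqrt\varepsilon\,\mathbf{1}_{|J|\le3\varepsilon}$ and $[J]^{-1}$ have $L^2$ norms at most $C\sqrt\Lambda$, $C\varepsilon$ and $C\varepsilon^{-1/2}$. Their suprema exceed these bounds by a factor of at most $\varepsilon^{-1/2}\le N^{1/5}$, and for $|J|\ge1$ they are at most $1$, $0$ and $1$. Minkowski's inequality therefore gives
\begin{equation}
\|\mathcal{E}\|_*\le C\left(\sqrt M+\sqrt\Lambda\int|\delta|dt+\varepsilon T+\varepsilon^{-1/2}\,\TV(B)\right).
\label{eq:Enorm}
\end{equation}

The next result says that one signal $f$ cannot be in resonance with many neurons.

\begin{proposition}
\label{pr:decor}
Let $\varepsilon=N^{-1/6}$, and suppose that $\delta$ and all jumps of $B$ are bounded by $N^{-1/5}$. Then for every measurable $f(t)$ with $|f|\le1$,
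$$
\left\|\int fX\,dt\right\|_*+\left\|\int f\chi_\varepsilon(\theta,J)\,dt\right\|_*\le CTN^{-1/50}.
$$
\end{proposition}

{\bf Proof:} Let $Y$ be $X$ or $\chi_\varepsilon$. It is bounded, so the middle term of the norm is at most $CTN^{-1/5}$. The times at which $J<0$ contribute at most $C\mathcal{E}$ to $\int|Y|dt$, by Proposition~\ref{pr:aver}, and $\|\mathcal{E}\|_*\le CTN^{-1/10}$ by~\eqref{eq:Enorm}. In particular this deals with $\eta<-M$.

If $\eta>M$ then $|\chi_\varepsilon|\le C/M$. Moreover $dV/dt$ is within a factor of two of $V^2+J$. In a unit time step the neuron makes at most $C\sqrt J$ turns, and by~\eqref{eq:chi} each turn contributes at most $C/J$ to $\int|X|dt$. Hence $\int|Y|dt\le CTM^{-1/2}$.

For $|\eta|\le M$, cut the time interval into at most $T/W+1$ windows of length at most $W=\lceil M^{3/2}\rceil$. On a window starting at $s$, both $J$ and $J+\delta$ are within $CWN^{-1/5}=o(1/M)$ of $J(s)$. If $J(s)<-1/M$ the window has already been counted. The $\eta$ with $|J(s)|\le1/M$ contribute at most $CWM^{-1/2}$ to the $L^2$ norm of the integral over the window.

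In the remaining case $J(s)=k^2\in(1/M,2M)$, and $\chi_\varepsilon=\chi$ on the window. The substitution $V=k\tan\varphi$ gives
$$
\frac{d\varphi}{dt}=k+\frac{J+\delta-k^2}{k}\cos^2\varphi=k+O\bigl(M^{1/2}WN^{-1/5}\bigr).
$$
At $J=k^2$, the function $Y$ is $\pi$-periodic in $\varphi$ and has mean zero. Its Lipschitz constant in $\varphi$ is at most $CM^{1/2}$, and its total variation over a period is at most $C$, by the form of $P$ and~\eqref{eq:chi}. Also $|\partial_JY|\le CM$ at fixed $\theta$. Therefore
$$
Y=\sum_{m\ne0}c_m(k)e^{2im[\varphi(s)+k(t-s)]}+O\bigl(MW^2N^{-1/5}\bigr),\qquad|c_m(k)|\le C/|m|,
$$
and the error term is $O(1/M)$. Let $\hat f(\omega)$ be the integral of $f(t)e^{i\omega t}$ over the window. Whatever the value of $\varphi(s)$, the integral of $fY$ over the window is bounded by $C\sum_{m\ne0}|\hat f(2mk)|/|m|+CW/M$. Since $d\eta=2k\,dk$, Plancherel's theorem gives $\int|\hat f(2mk)|^2d\eta\le CM^{1/2}W/|m|$. The $L^2$ norm is thus at most $CM^{1/4}W^{1/2}+CWM^{-1/2}\le CWM^{-1/2}$. Summing over the windows ends the proof.~\qed

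\subsection{Equation of motion}
\label{sec:motion}

{\bf Proof of Theorem~\ref{th:main}:} We write $Y_1\prec Y_2$ if $|Y_1|\le N^{C'\alpha}Y_2$ for large $N$, with a numerical constant $C'$. This absorbs constants and powers of $\Lambda$, and $T\prec N^{1/2}$. By~\eqref{eq:SQ} and Propositions~\ref{pr:defect} and~\ref{pr:phase}, on $[t_0,T]$ we have
\begin{equation}
\|\Delta\|+r+|\xi'|\prec N^{-1/4},\qquad\|\kappa I-b(\cdot-\xi)\|\le C(r+\|\Delta\|).
\label{eq:crude}
\end{equation}
This proves~\eqref{eq:shape} if $\alpha$ is small.

Given a step function $\zeta$, the phase $\theta_j^u$ satisfies~\eqref{eq:single} with $B=b(x_j-\zeta)$ and $\delta=\kappa I(x_j,\cdot)-B$. Uniformly in $j$,
\begin{equation}
|\delta|\le C(r+\|\Delta\|+|\xi-\zeta|),\qquad\TV(B)\le C\,\TV(\zeta).
\label{eq:delta}
\end{equation}
For admissible $f$ vanishing outside $[t_0,T]$, the family $G_j=\int f(x_j,s)X\,ds$ is an observable of duration $T$. Since $M\sigma_T\le N^{-1/5}$, Proposition~\ref{pr:lln} gives
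\begin{equation}
\int\left[S_s(f(\cdot,s))-Q_{\zeta(s)}(f(\cdot,s))\right]ds=\langle G\rangle\prec N^{-1/4}\max_j\|G_j\|_*+\frac1N .
\label{eq:key}
\end{equation}
We apply this three times.

(i) {\it The perturbation is small on average.} Take $\zeta(t)=\xi(\lfloor t\rfloor)$ and $\varepsilon=N^{-1/6}$. By~\eqref{eq:crude} and~\eqref{eq:delta}, $\delta$ and the jumps of $B$ are $\prec N^{-1/4}$. So Proposition~\ref{pr:decor} applies, and~\eqref{eq:Enorm} gives $\|\mathcal{E}\|_*\prec N^{1/3}$.

Let $y(s)$ be the first point of $[0,2\pi]$ at which $|\Delta(\cdot,s)|$ is maximal, and take $f(x,s)=K(y(s)-x)\,\mathrm{sign}\,\Delta(y(s),s)$ on $[t_0,T]$. By Proposition~\ref{pr:defect}, $2\pi S_s(f)=\|\Delta\|+O(1/N)$. Proposition~\ref{pr:decor} gives $\|G_j\|_*\prec N^{0.48}$, and $\int Q_\zeta(f)ds\prec1$ by~\eqref{eq:SQ}. Hence~\eqref{eq:key} gives $\int_{t_0}^T\|\Delta\|ds\prec N^{0.23}$. Since $\int_0^{t_0}\|\Delta\|ds\le1$, Proposition~\ref{pr:phase} yields
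\begin{equation}
\int_{t_0}^T\bigl(\|\Delta\|+r+|\xi'|\bigr)ds\prec N^{0.23}.
\label{eq:gain}
\end{equation}

(ii) {\it The position is close to a slowly varying function.} Keep the same $\zeta$ and $\varepsilon$. Let $L=\lceil N^{1/7}\rceil$ and $0<h\le L$. Let $\varsigma(t)$ be the sign of $\xi(t+h)-\xi(t)$ for $t\in[t_0,T-L]$, and zero otherwise, and put $w(s)=\int_{s-h}^s\varsigma(t)dt$. Then $w$ vanishes outside $(t_0,T)$, $|w|\le L$, $|w'|\le2$, and
$$
\int_{t_0}^{T-L}|\xi(t+h)-\xi(t)|dt=\int_{t_0}^Tw\,\xi'\,ds .
$$
Take $f(x,s)=w(s)Z(x-\xi(s))$. Then $f/L$ is admissible, and $|\partial_sf|\le C$ by~\eqref{eq:crude}. Integrating by parts with Proposition~\ref{pr:aver},
$$
G_j=-\int\partial_sf(x_j,s)\,\chi_\varepsilon\,ds+\int f(x_j,s)\,dE(s).
$$
By Propositions~\ref{pr:aver} and~\ref{pr:decor}, $\|G_j\|_*\prec N^{0.48}+LN^{1/3}\prec N^{0.48}$. Multiply~\eqref{eq:xi} by $w$ and integrate. The error term in~\eqref{eq:xi} and the term $Q_\zeta$ in~\eqref{eq:key} each contribute $\prec LTN^{-1/2}\prec N^{1/7}$. Thus, uniformly in $h$,
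\begin{equation}
\int_{t_0}^{T-L}|\xi(t+h)-\xi(t)|dt\prec N^{0.23}.
\label{eq:incr}
\end{equation}
On $[t_0,T-L]$ put $\tilde\xi(t)=L^{-1}\int_0^L\xi(t+h)dh$ and $\tilde\zeta(t)=\tilde\xi(\lfloor t\rfloor)$. Since $\tilde\xi'(t)=[\xi(t+L)-\xi(t)]/L$, the bounds~\eqref{eq:incr} and~\eqref{eq:crude} give
\begin{equation}
\int_{t_0}^{T-L}|\xi-\tilde\zeta|dt\prec N^{0.23},\qquad\TV(\tilde\zeta)\prec N^{0.23}/L\le N^{0.09},\qquad\sup|\xi-\tilde\zeta|\prec N^{-3/28}.
\label{eq:smooth}
\end{equation}

(iii) {\it Averaging along the slow path.} Now work on $[t_0,T-L]$, with $\zeta=\tilde\zeta$ and $\varepsilon=N^{-0.27}$. By~\eqref{eq:Enorm}, \eqref{eq:delta}, \eqref{eq:gain} and~\eqref{eq:smooth},
$$
\|\mathcal{E}\|_*\prec N^{0.02}+N^{0.23}+N^{0.23}+N^{0.135+0.09}\prec N^{0.23}.
$$
For $t\le T-L$ take $f(x,s)=Z(x-\xi(s))\mathbf{1}_{[t_0,t]}(s)$. Another integration by parts gives
$$
|G_j|\le\frac{C}{1+|\eta|}\left(1+\int_{t_0}^T|\xi'|ds\right)+C\mathcal{E}(\eta).
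$$
Hence $\|G_j\|_*\prec N^{0.23}$, and $\langle G\rangle\prec N^{-0.02}$ by~\eqref{eq:key}. By~\eqref{eq:crude} and~\eqref{eq:gain}, the integral of the error term in~\eqref{eq:xi} is also $\prec N^{-0.02}$. Therefore
$$
\xi(t)-\xi(t_0)-2\pi\int_{t_0}^tQ_{\tilde\zeta(s)}\bigl(Z(\cdot-\xi(s))\bigr)ds\prec N^{-0.02}.
$$
By~\eqref{eq:SQ} and~\eqref{eq:smooth}, replacing $\tilde\zeta(s)$ by $\xi(s)$ changes the integral by $\prec N^{-3/56}$. In view of~\eqref{eq:QF}, the left side of~\eqref{eq:motion} is at most $N^{-0.02+C'\alpha}$. Choosing $\alpha$ small completes the proof.~\qed

\subsection{Gaussian limit and pinning}
\label{sec:gauss}

We use two classical facts about a continuous centred Gaussian process on a compact interval. If its increments over small distances $h$ have variance $O(h^2\log(1/h))$, then almost surely its modulus of continuity is $O(h\log(1/h))$~\cite{dud73}. If its variance is positive everywhere, then its maximum and its minimum have no atoms~\cite{ylv68}.

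{\bf Proof of Theorem~\ref{th:limit}:} (a) The terms in~\eqref{eq:FN} are independent, centred and bounded. By the central limit theorem the finite-dimensional distributions converge to Gaussian ones with covariance~\eqref{eq:cov}. The variance is positive because $Z\not\equiv0$ and $\Pb$ is not constant. By~\eqref{eq:Pbound}, $|\Pb(J+h)-\Pb(J)|\le C|h|(|J|+|h|)^{-1/2}$. Squaring and integrating against the bounded density $g$, we get
\begin{equation}
\E|F_N(\xi+h)-F_N(\xi)|^2\le Ch^2\log(1/h),\qquad0<h<1/2 .
\label{eq:mod}
\end{equation}
Kolmogorov's criterion gives tightness, so $F_N$ converges in law to $F$. The bound~\eqref{eq:mod} passes to $F$, which therefore has modulus of continuity $O(h\log(1/h))$. Osgood's criterion gives uniqueness for~\eqref{eq:limit}.

By Skorokhod's theorem we can realise all the networks on one probability space so that $F_N\to F$ uniformly, almost surely. Every subsequence has a further subsequence along which, almost surely, $\Omega_N$ holds eventually. Fix such an outcome. By~\eqref{eq:motion}, the functions $\xi(t_0+\tau\sqrt N)$ are within $o(1)$ of a uniformly Lipschitz family, and every locally uniform limit solves~\eqref{eq:limit}. Uniqueness proves~(a).

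(b) Differentiating the stationary equation gives $a'=-\beta b'/(\kappa\mu)$, and hence $b'=-\mathcal{K}[b'\,\Real(q\beta/\mu)]$. Put $\tilde\ell(v)=-\int b'\,\Real(qv/\mu)dx$. Since $K$ is even, the last identity says that $\tilde\ell(\beta K(\cdot-y))=b'(y)$. So $\tilde\ell\ne0$, and~\eqref{eq:lin} gives $\tilde\ell\mathcal{L}=0$. As the eigenvalue $0$ is simple, $\tilde\ell$ is a nonzero multiple of $\ell$, and evaluation at $a'$ shows that $\tilde\ell=\Gamma\ell$. Thus $Z=b'/\Gamma$ and $F_N=-\Pi_N'$.

It follows that $F$ has mean zero over the ring, so it has a zero. Almost surely $F(\xi_0)\ne0$. Suppose that $F(\xi_0)>0$, the other case being symmetric. Then $\Xi$ increases to the first zero $\xi_*>\xi_0$. Almost surely the minimum of $F$ is nonzero on every interval with rational endpoints, so $F$ takes negative values arbitrarily close to $\xi_*$ on the right.

Hence every neighbourhood of $\xi_*$ contains closed intervals $I_-<\xi_*<I_+$ of positive length, with $F>0$ on $I_-$ and $F<0$ on $I_+$. For large $N$ the field $F_N$ has the same signs there. Choose $\tau_1$ such that $\Xi(\tau_1)$ lies strictly between the two intervals. By~(a), so does $\xi(\tau_1\sqrt N)$ for large $N$. By~\eqref{eq:motion}, $\xi$ can increase by at most $2N^{-1/100}$ during a stay in $I_+$, and can decrease by at most this amount during a stay in $I_-$. It therefore crosses neither interval between the times $\tau_1\sqrt N$ and $N^{1/2+\alpha}$. This proves~\eqref{eq:pin}.~\qed

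\begin{remark}
The firing threshold makes the field $F$ rough. By~\eqref{eq:Pbar}, $\Pb'(J)\sim A(0)/(2\pi\sqrt J)$ as $J\downarrow0$, which is not square integrable. Since $Zb'\ne0$ almost everywhere, Fatou's lemma in~\eqref{eq:cov} gives $h^{-2}\,\E|F(h)-F(0)|^2\to\infty$ as $h\to0$. A stationary Gaussian process with this property has an infinite expected number of zeros in every interval~\cite{ylv65}. This holds even for the cosine kernel.
\end{remark}

\section{Other models}
\label{sec:other}

Propositions~\ref{pr:lln}, \ref{pr:aver} and~\ref{pr:decor} do not depend on how the input is generated. This allows some changes to the network.

\subsection{Velocity input}

In head direction models the bump is moved by an asymmetric part of the connectivity~\cite{zha96}. Replace $K$ in~\eqref{eq:net} by $K+N^{-1/2}K_1$, where $K_1$ is periodic and real analytic, and keep $a$, $Z$ and $F_N$ as defined from $K$. Let $\mathcal{K}_1$ be the convolution with $K_1$ and put $v_0=\ell(\beta\mathcal{K}_1H(a))$.

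\begin{proposition}
For this network Theorem~\ref{th:main} holds with $v_0+F_N$ in place of $F_N$, and Theorem~\ref{th:limit}(a) holds with~\eqref{eq:limit} replaced by $d\Xi/d\tau=v_0+F(\Xi)$.
\end{proposition}

{\bf Proof:} Applying Proposition~\ref{pr:defect} to each kernel, we see that $\Delta$ gains the term $N^{-1/2}[\mathcal{K}_1H(z)+2\pi S_t(K_1(x-\cdot))]$. This is $O(N^{-1/2})$, so it does not affect~\eqref{eq:crude} or steps (i) and (ii) of Sec.~\ref{sec:motion}. By~\eqref{eq:SQ} and~\eqref{eq:crude} it adds $N^{-1/2}v_0$ to the right side of~\eqref{eq:xi}, with an error $\prec N^{-3/4}$. The integral of this error is negligible in step~(iii).~\qed

The limiting motion goes around the ring exactly when $v_0>-\min F$ or $v_0<-\max F$. For an even kernel $\min F<0<\max F$ almost surely, so sufficiently weak velocity inputs leave the bump pinned. Such a threshold was found for a classical neural field with prescribed heterogeneity in~\cite{polngu16}.

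\subsection{Two populations}

Consider an excitatory and an inhibitory population of $N$ neurons each, coupled by analytic kernels as in~\cite{laiome23}, without spatial modulation of the parameters. Assume that the two-component field equation has a stable bump in the sense of Sec.~\ref{sec:model}, that the initial data are sampled as before from a state in its basin, and that the populations are sampled independently. Each population has its own input profile $b$ and its own function $Z$, obtained by applying $\ell$ to the effect of one of its pulses on both components. Formula~\eqref{eq:ell} and the main term of~\eqref{eq:xi} become sums over the populations, and~\eqref{eq:key} applies to each summand. Theorems~\ref{th:main} and~\ref{th:limit}(a) follow as before, with probability at least $1-2/N$ in the first. The field $F_N$ is now the sum of two independent fields of the form~\eqref{eq:FN}.

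\section{Discussion}
\label{sec:disc}

For a linearly stable stationary bump we derived the leading finite-size correction to a next generation neural field model directly from the spiking network. The field equation gives the correct shape of the bump throughout the time range considered. It gives the correct position for $t\ll\sqrt N$, and no longer. For an even kernel, enlarging the network delays the loss of the stored angle, but the error after pinning has a nontrivial limiting distribution.

The field equation sees the excitabilities only through the complex number $\eta_0+i\gamma$. The drift is governed by the same steady state $U$ of the Riccati equation, evaluated instead at the real excitabilities of the individual neurons. The result agrees in form with the rate-based calculations of~\cite{renson03,seedeg19}, and it justifies the replacement of spikes by mean rates in this network.

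We made no attempt to optimise the exponents, and we have not proved that the bump remains pinned after time $N^{1/2+\alpha}$. The evenness of the pulse is used in Proposition~\ref{pr:aver}, where it makes a neuron at its unstable equilibrium emit the same current as one at rest. The Winfree oscillators of~\cite{laiome23} lack this property and would need a further argument.

We also have not proved a drift law for the periodic solutions of~\cite{laiome23}. Under periodic input, the corrector $\chi$ is singular whenever the firing rate of a neuron is a rational multiple of the frequency of the rhythm, and not only at threshold. The estimates of Sec.~\ref{sec:single} do not control these resonances. We expect a law like~\eqref{eq:motion} to hold for both the position and the temporal phase, with $U$ replaced by the periodic solution operator of~\cite{laiome23} at real excitabilities.

\section*{Appendix}

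Here we prove Proposition~\ref{pr:lln}. The argument is a bracketing argument from the theory of empirical processes~\cite{vaawel96}, with the entropy bound for analytic functions of Kolmogorov and Tikhomirov~\cite{koltik59}. The brackets come from the monotone dependence of the phase on $\eta$, which is used as in Wegner's estimate~\cite{weg81}.

{\bf Proof of Proposition~\ref{pr:lln}:} Fix $t\le N$ and write $\sigma=\sigma_t$. If $\sigma>1$ then~\eqref{eq:lln} is trivial. Otherwise let $R_*\le\sqrt N$ be the largest power of two not exceeding $1/\sigma$. Put $\Sigma_1=[-1,1]$ and $\Sigma_R=\{R/2<|\eta|\le R\}$ for $R=2,4,\dots,R_*$. In steps (i)--(iv), $R$ is fixed.

(i) {\it Time steps.} Let $h=1/(C_1R)$ with $C_1$ a large integer, so that $[0,t]$ consists of $t/h\le N^2$ steps. Let $\Phi_k(\theta,\eta,x)$ be the lifted phase at time $(k+1)h$ of a neuron which has phase $\theta$ at time $kh$ and input $u(x,\cdot)$. If $C_1$ is large, then in the complex domain
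$$
|\Imag\theta|<1,\qquad|\eta|<4R,\qquad|\Imag x|<\rho
$$
the phase moves by at most $1$ during a step. So $\Phi_k-\theta$ is holomorphic and bounded by $1$ there, and periodic in $\theta$ and $x$. The first term of~\eqref{eq:obs} has the form $\sum_kG^{(k)}(\theta_j^u(kh),\eta,x_j)$, where the $G^{(k)}$ are holomorphic, periodic and bounded by $C$ in the same domain. The second term is determined by the values $\zeta_m$ of $\zeta$ and the admissible functions $\tilde f_m=\int_m^{m+1}\tilde f\,ds$, for $0\le m<t$.

For real arguments with $|\eta|\le2R$, the map $\Phi_k$ is increasing in $\theta$, and the variational equation gives
\begin{equation}
\partial_\eta\Phi_k\ge c\int_{kh}^{(k+1)h}(1+\cos\theta(s))ds\ge ch^3 .
\label{eq:mono}
\end{equation}
For the second inequality, note that $d\theta/ds\ge1$ on the arc $|\theta-\pi|\le h/4$. This arc is visited at most once in a step, so the phase spends at least half of the step outside it.

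(ii) {\it Classes of observables.} Expand $\Phi_k-\theta$ and $G^{(k)}$ in the functions $e^{il\theta}(\eta/2R)^me^{il'x}$. By Cauchy's estimates the coefficients are at most $Ce^{-|l|}2^{-m}e^{-\rho|l'|}$. Round those with $|l|,m,|l'|\le C\Lambda$ to a grid of mesh $N^{-31}$. There are at most $e^{C\Lambda^4}$ outcomes for each function. Two functions with the same outcome differ by at most $N^{-30}$ for real arguments with $|\eta|\le2R$. Round the $\tilde f_m$, and the $\zeta_m$ modulo $2\pi$, in the same way. This divides all observables of duration $t$ into at most $e^{CtR\Lambda^4}$ classes. Choose one nonrandom representative in each class.

(iii) {\it Comparison within a class.} Let $G$ have representative $G^*$. For given $j$ and $\vartheta$, let $\theta_k(\eta)$ and $\theta_k^*(\eta)$ be their lifted phases at time $kh$. Put $\iota=N^{-20}$. By~\eqref{eq:mono}, raising $\eta$ by $\iota$ raises $\Phi_k^*$ by more than $N^{-30}$. Induction on $k$ gives
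$$
\theta_k^*(\eta-\iota)\le\theta_k(\eta)\le\theta_k^*(\eta+\iota),\qquad|\eta|\le R,
$$
and $\theta_k^*(\eta)$ lies between the same bounds. The width $w_k(\eta)=\theta_k^*(\eta+\iota)-\theta_k^*(\eta-\iota)\ge0$ satisfies
$$
\int_{-R}^Rw_k\,d\eta=\int_{R-\iota}^{R+\iota}\theta_k^*\,d\eta-\int_{-R-\iota}^{-R+\iota}\theta_k^*\,d\eta\le4\iota k,
$$
because $|\theta_k^*-\vartheta|\le k$. Call neuron $j$ {\it bad} for the class if $\eta_j\in\Sigma_R$ and $\sum_kw_k(\eta_j)>N^{-4}$, with $\vartheta=\theta_j(0)$. These events are independent, and by Markov's inequality each has probability at most $CN^{-12}$. If $\eta_j\in\Sigma_R$ and $j$ is not bad, then $|G_j-G_j^*|\le CN^{-4}$ for every $G$ in the class. Here we used the Lipschitz continuity of the $G^{(k)}$ and the H\"older continuity of $\Pb$.

(iv) {\it Concentration.} All observables are bounded by $CN$. For each level $y=2^iN^{-3}\le 2CN$, $i\ge0$, let $G_j^y$ be $G_j^*\mathbf{1}_{\Sigma_R}$ clipped to $[-y,y]$. The number of pairs of a class and a level is at most $e^{\mathcal{N}}$, where $\mathcal{N}=CtR\Lambda^4=CNR\sigma^2$. By Bernstein's inequality,
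$$
|\langle G^y\rangle|\le C\sqrt{\frac{\mathcal{N}}{N}\max_j\E(G_j^y)^2}+\frac{Cy\mathcal{N}}{N}
$$
fails with probability at most $2e^{-2\mathcal{N}}$. The probability that a class has more than $\mathcal{N}$ bad neurons is at most $(CN^{-11})^{\mathcal{N}}\le e^{-2\mathcal{N}}$. Outside an event of probability $3e^{-\mathcal{N}}$, neither failure occurs for any class or level.

Given $G$, take the least level $y\ge\max_j\sup_{\Sigma_R}G_j^\sharp$. Then $|G_j\mathbf{1}_{\Sigma_R}-G_j^y|\le CN^{-4}+2y\,\mathbf{1}_{j\text{ bad}}$, and the root mean square of the right side is at most $CN^{-4}$. It follows that
\begin{equation}
|\langle G\mathbf{1}_{\Sigma_R}\rangle|\le C\sigma\sqrt{R\max_j\E\bigl(G_j^2\mathbf{1}_{\Sigma_R}\bigr)}+C\sigma^2R\max_j\sup_{\Sigma_R}G_j^\sharp+CN^{-3}.
\label{eq:shell}
\end{equation}

(v) {\it Summation.} On $\Sigma_R$ we have $g\le C/R^2$. If $R\le M$, the first two terms of~\eqref{eq:shell} are therefore at most $C\sigma$ times the maximum over $j$ of the first two terms in the bracket of~\eqref{eq:lln}. If $M<R\le R_*$, both are at most $C\sigma\max_j\sup_{|\eta|>M}G_j^\sharp$, since $\sigma R\le1$. There are at most $C\Lambda$ values of $R$.

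The set $|\eta|>R_*$ has probability at most $C\sigma$. By Chernoff's bound it contains at most $C\sigma N$ of the $\eta_j$, except with probability $e^{-c\sqrt N}$. It thus contributes at most $C\sigma\max_j\sup_{|\eta|>R_*}G_j^\sharp$. This is covered by the third term in the bracket if $M\le R_*$, and by the second otherwise, since then $M\sigma>1$.

Summed over $t$ and $R$, the exceptional probabilities are less than $1/N$.~\qed

\begin{thebibliography}{99}

\bibitem{zha96} K.~Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, J. Neurosci. {\bf 16}, 2112 (1996).

\bibitem{laicho01} C.~R. Laing and C.~C. Chow, Stationary bumps in networks of spiking neurons, Neural Comput. {\bf 13}, 1473 (2001).

\bibitem{renson03} A.~Renart, P.~Song, and X.-J. Wang, Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks, Neuron {\bf 38}, 473 (2003).

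\bibitem{itshan11} V.~Itskov, D.~Hansel, and M.~Tsodyks, Short-term facilitation may stabilize parametric working memory trace, Front. Comput. Neurosci. {\bf 5}, 40 (2011).

\bibitem{seedeg19} A.~Seeholzer, M.~Deger, and W.~Gerstner, Stability of working memory in continuous attractor networks under the control of short-term plasticity, PLoS Comput. Biol. {\bf 15}, e1006928 (2019).

\bibitem{kilerm13} Z.~P. Kilpatrick and B.~Ermentrout, Wandering bumps in stochastic neural fields, SIAM J. Appl. Dyn. Syst. {\bf 12}, 61 (2013).

\bibitem{polngu16} D.~B. Poll, K.~Nguyen, and Z.~P. Kilpatrick, Sensory feedback in a bump attractor model of path integration, J. Comput. Neurosci. {\bf 40}, 137 (2016).

\bibitem{ermkop86} G.~B. Ermentrout and N.~Kopell, Parabolic bursting in an excitable system coupled with a slow oscillation, SIAM J. Appl. Math. {\bf 46}, 233 (1986).

\bibitem{ottant08} E.~Ott and T.~M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos {\bf 18}, 037113 (2008).

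\bibitem{lai14} C.~R. Laing, Derivation of a neural field model from a network of theta neurons, Phys. Rev. E {\bf 90}, 010901 (2014).

\bibitem{monpaz15} E.~Montbri\'o, D.~Paz\'o, and A.~Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X {\bf 5}, 021028 (2015).

\bibitem{omelai22} O.~E. Omel'chenko and C.~R. Laing, Collective states in a ring network of theta neurons, Proc. R. Soc. A {\bf 478}, 20210817 (2022).

\bibitem{laiome23} C.~R. Laing and O.~E. Omel'chenko, Periodic solutions in next generation neural field models, arXiv:2306.10398 (2023).

\bibitem{omelai26} O.~E. Omel'chenko and C.~R. Laing, Dynamic solutions of next generation neural field models with delays, arXiv:2604.22113 (2026).

\bibitem{lucpoq17} E.~Lu\c{c}on and C.~Poquet, Long time dynamics and disorder-induced traveling waves in the stochastic Kuramoto model, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 53}, 1196 (2017).

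\bibitem{bergia14} L.~Bertini, G.~Giacomin, and C.~Poquet, Synchronization and random long time dynamics for mean-field plane rotators, Probab. Theory Relat. Fields {\bf 160}, 593 (2014).

\bibitem{aga23} Z.~Agathe-Nerine, Stability of wandering bumps for Hawkes processes interacting on the circle, arXiv:2307.05982 (2023).

\bibitem{lan05} C.~Lancellotti, On the Vlasov limit for systems of nonlinearly coupled oscillators without noise, Transp. Theory Stat. Phys. {\bf 34}, 523 (2005).

\bibitem{diefer18} H.~Dietert and B.~Fernandez, The mathematics of asymptotic stability in the Kuramoto model, Proc. R. Soc. A {\bf 474}, 20180467 (2018).

\bibitem{klikir22} V.~V. Klinshov and S.~Yu. Kirillov, Shot noise in next-generation neural mass models for finite-size networks, Phys. Rev. E {\bf 106}, L062302 (2022).

\bibitem{omegot25} O.~E. Omel'chenko and G.~A. Gottwald, Mean-field approach to finite-size fluctuations in the Kuramoto-Sakaguchi model, arXiv:2511.03700 (2025).

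\bibitem{crarab73} M.~G. Crandall and P.~H. Rabinowitz, Bifurcation, perturbation of simple eigenvalues, and linearized stability, Arch. Ration. Mech. Anal. {\bf 52}, 161 (1973).

\bibitem{marmir09} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action, Chaos {\bf 19}, 043104 (2009).

\bibitem{dud73} R.~M. Dudley, Sample functions of the Gaussian process, Ann. Probab. {\bf 1}, 66 (1973).

\bibitem{ylv68} D.~Ylvisaker, A note on the absence of tangencies in Gaussian sample paths, Ann. Math. Statist. {\bf 39}, 261 (1968).

\bibitem{ylv65} N.~D. Ylvisaker, The expected number of zeros of a stationary Gaussian process, Ann. Math. Statist. {\bf 36}, 1043 (1965).

\bibitem{vaawel96} A.~W. van der Vaart and J.~A. Wellner, {\it Weak Convergence and Empirical Processes} (Springer, New York, 1996).

\bibitem{koltik59} A.~N. Kolmogorov and V.~M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk {\bf 14}(2), 3 (1959).

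\bibitem{weg81} F.~Wegner, Bounds on the density of states in disordered systems, Z. Phys. B {\bf 44}, 9 (1981).

\end{thebibliography}

\end{document}
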